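\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dad}{\mathcal{D}_{ad}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Dynamic PET Reconstruction under Flow Conditions:\\
Existence of Minimizers from a One-Sided Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reips, Burger and Engbers showed that the regularized Poisson likelihood for their transport-reaction-diffusion model of dynamic PET has a minimizer. We give a short proof of this theorem, including the properties of the forward model on which it depends.

The proof rests on one estimate for the positive part of a subsolution. Applied to the negative of a solution, it shows that concentrations are nonnegative. Applied to the difference of two solutions, it shows that they depend continuously on the parameters. Neither the Aubin--Lions lemma nor a passage to the limit in the equations is needed.
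\end{abstract}

\section{Introduction}

Dynamic Positron Emission Tomography (PET) records how a radioactive tracer moves through the body, with the purpose of measuring quantities such as perfusion. Classical kinetic models describe the exchange of tracer between compartments by ordinary differential equations. To account for flow, Reips, Burger and Engbers \cite{RBE} replaced these by a parabolic system whose exchange rates, diffusion coefficients and velocities vary in space. Let $p$ denote the vector of these parameters, $G(p)$ the resulting activity, $K$ the operator of the scanner, and $f$ the data on a set $\Sigma$. The reconstruction is then defined as a minimizer of
\begin{equation}\label{eq:J}
\mathcal{J}(p)=\int_0^T\!\!\int_\Sigma \big(KG(p)-f\log KG(p)\big)\,dy\,dt+\alpha\mathcal{R}(p),
\end{equation}
with a regularization functional $\mathcal{R}$. The main theorem of \cite{RBE} states that a minimizer exists.\footnote{This is Theorem 3.3 of the arXiv version, whose numbering we use. Its conclusion points to the least-squares problem (3.4), evidently a misprint for (3.3). We treat both problems.}

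The argument in \cite{RBE}, which is the only proof of this theorem known to us, starts from well-posedness, nonnegativity and a Lipschitz estimate for the forward model. For their proofs it refers to the thesis \cite{Reips}, which we have not seen. It then bounds a sequence of solutions together with their time derivatives, extracts a limit by weak compactness and the Aubin--Lions lemma, passes to the limit in each term of the equations for smooth test functions, enlarges the class of test functions by density, and identifies the limit by uniqueness.

Here we observe that the computation which proves nonnegativity, and which is needed anyway to give a meaning to the logarithm in \eqref{eq:J}, makes the Lipschitz estimate and this whole limit procedure unnecessary. One only has to keep a source term in it. The difference of two solutions solves the system with a source that involves just one of them, and if that one is held fixed, the source tends to zero by dominated convergence.

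The tools are classical, and our contribution is their arrangement. Testing with the positive part is Stampacchia's truncation method, and the sign condition behind it is the Beurling--Deny criterion. Our Lemma \ref{lem:key} is the usual proof of positivity (cf.\ \cite[Theorem 2.2 and Proposition 3.1]{ADO} and \cite{Wachsmuth}) with the source retained. Subtracting two equations is the standard way to obtain stability, cf.\ \cite[Theorem 1.1]{EL} for operators that converge in norm. Our operators converge only strongly, a situation treated for the heat equation in \cite[Theorem 5.4.6]{Waurick}. Combining continuity in the coefficients with a compact set of parameters is common in coefficient identification (cf.\ \cite{BK,Gutman,KZ}), and the lower semicontinuity of the Poisson data term is well known (cf.\ \cite{RA}).

Section 2 recalls the model, proves the one-sided estimate and draws its two consequences. Section 3 states the assumptions on the inverse problem and proves the existence of minimizers.

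\section{The Three-Component Model}

In this section we write the model of \cite{RBE} in weak form and analyze the forward operator.

Let $\Omega\subset\R^3$ be a bounded domain. We take its boundary to be Lipschitz, so that the traces and embeddings used in \cite{RBE} are available. The concentrations in arteries, tissue and veins are denoted by $C_1,C_2,C_3$. With the fluxes $F_i=D_i\nabla C_i+V_iC_i$ and a constant decay rate $k_0\ge0$, they satisfy
\begin{equation}\label{eq:model}
\begin{split}
\partial_tC_1&=\nabla\cdot F_1-(k_0+k_1)C_1+k_3C_3,\\
\partial_tC_2&=\nabla\cdot F_2-(k_0+k_2)C_2+k_1C_1,\\
\partial_tC_3&=\nabla\cdot F_3-(k_0+k_3)C_3+k_2C_2
\end{split}
\end{equation}
in $(0,T)\times\Omega$. The boundary conditions are $F_i\cdot n=j_i^{in}$ on $\Gamma\subset\partial\Omega$ and $F_i\cdot n=V_i^{out}C_i$ on $\partial\Omega\setminus\Gamma$, and the initial value is $(C^0,0,0)$. As in \cite{RBE}, we assume:
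\begin{itemize}
\item $0\le C^0\in L^2(\Omega)$;
\item $V_i^{out}\in L^\infty((0,T)\times\partial\Omega)$, with no condition on the sign;
\item $j_i^{in}\in L^2(0,T;H^{-1/2}(\Gamma))$ is nonnegative on traces of nonnegative functions.
\end{itemize}
The parameter $p=(k_i,D_i,V_i)_{i=1}^3$ belongs to $\mathcal{P}=L^2(\Omega)^3\times L^\infty(\Omega)^{3}\times L^\infty(\Omega)^{9}$, and we set
\[
\mathcal{D}_0=\{p\in\mathcal{P}:\ k_i\ge0,\ \operatorname{ess\,inf}D_i>0\}.
\]

Let $H=L^2(\Omega)^3$ and $X=H^1(\Omega)^3$, and let $\|\cdot\|$ denote the $L^2$ norm on $\Omega$. Solutions are sought in
\[
\mathcal{W}=L^2(0,T;X)\cap H^1(0,T;X^*)\hookrightarrow C([0,T];H).
\]
The dual of $H^1(\Omega)$ appearing here is written $H^{-1}(\Omega)$ in \cite{RBE}. With the convention $\varphi_4=\varphi_1$, define $B_p,A_p(t):X\to X^*$ by
\begin{align*}
\langle B_pw,\varphi\rangle&=\sum_{i=1}^3\int_\Omega \big((D_i\nabla w_i+V_iw_i)\cdot\nabla\varphi_i+k_iw_i(\varphi_i-\varphi_{i+1})\big)\,dx,\\
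\langle A_p(t)w,\varphi\rangle&=\langle B_pw,\varphi\rangle+k_0\int_\Omega w\cdot\varphi\,dx-\sum_{i=1}^3\int_{\partial\Omega\setminus\Gamma}V_i^{out}(t)w_i\varphi_i\,d\sigma .
\end{align*}
The operator $B_p$ is linear in $p\in\mathcal{P}$. H\"older's inequality and $H^1(\Omega)\hookrightarrow L^4(\Omega)$ give
\begin{equation}\label{eq:B}
\|B_pw\|_{X^*}\le c_\Omega\sum_{i=1}^3\big(\|D_i\nabla w_i+V_iw_i\|+\|k_i\|\,\|w_i\|_{H^1(\Omega)}\big).
\end{equation}
With $\langle j,\varphi\rangle=\sum_i\langle j_i^{in},\varphi_i|_\Gamma\rangle$, the weak form of the model is
\begin{equation}\label{eq:weak}
\partial_tC+A_p(t)C=j(t)\quad\text{in $X^*$ for a.e.\ $t$},\qquad C(0)=(C^0,0,0).
\end{equation}

Inequalities between vectors and the parts $w^\pm=\max(\pm w,0)$ are understood componentwise. An inequality in $X^*$ means that it holds on every $0\le\varphi\in X$. Thus $j(t)\ge0$ for almost every $t$; the exceptional set can be chosen independently of $\varphi$ because $X$ is separable.

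\subsection{Existence, Uniqueness and Nonnegativity}

We use three standard facts, none of which concerns the dependence on parameters.
\begin{itemize}
\item[(a)] \emph{Ehrling's inequality} (cf.\ \cite[Chapter 2]{Necas}). The embedding of $H^1(\Omega)$ into $L^4(\Omega)$ and the trace into $L^2(\partial\Omega)$ are compact. Hence for each $\varepsilon>0$ there is $c_\varepsilon>0$ with
\[
\|v\|_{L^4(\Omega)}^2+\|v\|_{L^2(\partial\Omega)}^2\le\varepsilon\|\nabla v\|^2+c_\varepsilon\|v\|^2\qquad\text{for all }v\in H^1(\Omega).
\]
\item[(b)] \emph{Chain rule} (cf.\ \cite{Wachsmuth}). For $v\in H^1(\Omega)$ one has $v^+\in H^1(\Omega)$ and $\nabla v^+=1_{\{v>0\}}\nabla v$, and taking the positive part commutes with the trace. For $w\in\mathcal{W}$ the function $t\mapsto\|w^+(t)\|^2$ is absolutely continuous with derivative $2\langle\partial_tw,w^+\rangle$.
\item[(c)] \emph{Lions' theorem} (cf.\ \cite[Chapter XVIII, \S3]{DL}). Let $A(t):X\to X^*$ be linear, uniformly bounded and weakly measurable in $t$, with $\langle A(t)w,w\rangle\ge\delta\|w\|_X^2-\mu\|w\|^2$ for some $\delta>0$ and $\mu\in\R$. Then for all $g\in L^2(0,T;X^*)$ and $w_0\in H$ there is exactly one $w\in\mathcal{W}$ with $\partial_tw+A(t)w=g$ and $w(0)=w_0$.
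\end{itemize}

The following lemma contains all the analysis of the system that we need.

\begin{lemma}\label{lem:key}
For $d,M>0$ there is $\mu>0$ such that the following holds for every $p\in\mathcal{D}_0$ with $D_i\ge d$, $|V_i|\le M$ and $\|k_i\|\le M$.
\begin{itemize}
\item[(i)] $\langle A_p(t)w,w\rangle\ge\frac d2\|w\|_X^2-\mu\|w\|^2$ for almost every $t$ and all $w\in X$.
\item[(ii)] If $w\in\mathcal{W}$ and $g\in L^2(0,T;X^*)$ satisfy $w(0)\le0$ and $\partial_tw+A_p(t)w\le g$ for almost every $t$, then
\begin{equation}\label{eq:key}
\max_{0\le t\le T}\|w^+(t)\|^2\le\frac{e^{2\mu T}}{d}\int_0^T\|g\|_{X^*}^2\,dt .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $c=2M+\max_i\|V_i^{out}\|_\infty$, H\"older's inequality gives
\[
\langle A_pw,w\rangle\ge d\|\nabla w\|^2-M\|w\|\,\|\nabla w\|-c\sum_{i=1}^3\big(\|w_i\|_{L^4(\Omega)}^2+\|w_i\|_{L^2(\partial\Omega)}^2\big).
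\]
By Young's inequality and by (a) with $\varepsilon=d/(4c)$, each of the two subtracted terms is at most $\frac d4\|\nabla w\|^2$ plus a multiple of $\|w\|^2$. This proves (i) with $\mu=d/2+M^2/d+c\,c_\varepsilon$.

(ii) By (b), every term of $\langle A_pw^-,w^+\rangle$ that pairs a component with itself vanishes. What remains is
\[
\langle A_pw^-,w^+\rangle=-\sum_{i=1}^3\int_\Omega k_iw_i^-w_{i+1}^+\,dx\le0,
\]
so that $\langle A_pw,w^+\rangle\ge\langle A_pw^+,w^+\rangle$. We test the differential inequality with $w^+(t)$ and write $h(t)=\|w^+(t)\|^2$. Then (b) and (i) yield
\[
\tfrac12h'+\tfrac d2\|w^+\|_X^2-\mu h\le\langle g,w^+\rangle\le\tfrac d2\|w^+\|_X^2+\tfrac1{2d}\|g\|_{X^*}^2 .
\]
Hence $(e^{-2\mu t}h)'\le d^{-1}\|g\|_{X^*}^2$. Since $h(0)=0$, integration gives \eqref{eq:key}.
\end{proof}

As a first consequence we obtain \cite[Theorems 2.1 and 2.2]{RBE}:

\begin{thm}\label{thm:forward}
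For every $p\in\mathcal{D}_0$, problem \eqref{eq:weak} has exactly one solution $C=S(p)\in\mathcal{W}$, and $C\ge0$. In particular, the activity $G(p)=C_1+C_2+C_3$ is well defined and nonnegative.
\end{thm}

\begin{proof}
The operators $A_p(t)$ are weakly measurable in $t$, and they are uniformly bounded by \eqref{eq:B} and the trace theorem. By Lemma \ref{lem:key}(i) we may apply (c), which gives existence and uniqueness. Lemma \ref{lem:key}(ii) with $w=-C$ and $g=0$ gives $C^-=0$.
\end{proof}

\subsection{Dependence on the Parameters}

For constants $0<d_{min}\le d_{max}$ and $v_{max}\ge0$, the admissible set of \cite{RBE} is
\[
\Dad=\{p\in\mathcal{D}_0:\ d_{min}\le D_i\le d_{max},\ |V_i|\le v_{max}\}.
\]
The second consequence of the lemma is the continuity of $G$ on this set:

\begin{prop}\label{prop:cont}
Let $p^m,p\in\Dad$ with $p^m\to p$ in $L^2(\Omega)^{15}$ and almost everywhere. Then $G(p^m)\to G(p)$ in $C([0,T];L^2(\Omega))$.
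\end{prop}

\begin{proof}
Let $C=S(p)$. The difference $w^m=S(p^m)-C$ satisfies
\[
\partial_tw^m+A_{p^m}(t)w^m=B_{p-p^m}C=:g^m,\qquad w^m(0)=0 .
\]
The functions $(D_i-D_i^m)\nabla C_i+(V_i-V_i^m)C_i$ tend to zero almost everywhere and are dominated by $d_{max}|\nabla C_i|+2v_{max}|C_i|$, so they tend to zero in $L^2((0,T)\times\Omega)^3$. Since also $\|k_i-k_i^m\|\to0$, estimate \eqref{eq:B} shows that $g^m\to0$ in $L^2(0,T;X^*)$. All $p^m$ satisfy the hypotheses of Lemma \ref{lem:key} with the same $d$ and $M$. Applying \eqref{eq:key} to $(w^m,g^m)$ and to $(-w^m,-g^m)$, we conclude that $\max_t\|w^m(t)\|\to0$.
\end{proof}

\begin{rem}
We shall not need the Lipschitz continuity and differentiability of $S$ (\cite[Proposition 2.3 and Theorem 2.4]{RBE}), but they also follow quickly. Put $L_pw=(\partial_tw+A_pw,\,w(0))$. By \eqref{eq:B}, $p\mapsto L_p$ is a continuous affine map from $\mathcal{P}$ into the bounded operators from $\mathcal{W}$ to $L^2(0,T;X^*)\times H$. For $p\in\mathcal{D}_0$ the operator $L_p$ is an isomorphism, by (c) and the open mapping theorem. By the Neumann series, $S(p)=L_p^{-1}(j,(C^0,0,0))$ is therefore smooth on a neighbourhood of $\mathcal{D}_0$ in $\mathcal{P}$, and its derivative solves the linearized system $L_pS'(p)\tilde p=(-B_{\tilde p}S(p),0)$.
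\end{rem}

\section{The Regularized Inverse Problem}

We now consider the minimization of \eqref{eq:J} over $\Dad$. Let $\Sigma$ be a $\sigma$-finite measure space, let $Q=(0,T)\times\Sigma$, and assume that
\begin{equation}\label{eq:K}
K:L^2(\Omega)\to L^2(\Sigma)\ \text{ is linear, bounded and preserves nonnegativity.}
\end{equation}
The compactness of $K$ assumed in \cite{RBE} will not be used. The data are a measurable function with
\begin{equation}\label{eq:f}
f\ge0,\qquad f\log^+f\in L^1(Q).
\end{equation}
This includes every nonnegative element of the data space $L^2(Q)$; see also Remark \ref{rem:data}.

The integrand of the data term is $\ell(z,f)=z-f\log z$, with the usual conventions $\ell(z,0)=z$ and $\ell(0,f)=+\infty$ for $f>0$. As a function of $z$ it is continuous from $[0,\infty)$ to $(-\infty,\infty]$ and smallest at $z=f$, whence
\begin{equation}\label{eq:lower}
\ell(z,f)\ge f-f\log f\ge-f\log^+f .
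\end{equation}
Since $KG(p)\ge0$ by Theorem \ref{thm:forward}, the data term is well defined and bounded below on $\Dad$.

\subsection{Assumptions on the Regularization Functional}

Fix a real number $r>6/5$. Let $\mathcal{R}:W^{1,r}(\Omega)^{15}\to(-\infty,\infty]$, extended by $+\infty$ outside this space, have the following properties:
\begin{itemize}
\item[(R1)] For every $c\in\R$, the set $\{p\in\Dad:\mathcal{R}(p)\le c\}$ is bounded in $W^{1,r}(\Omega)^{15}$.
\item[(R2)] $\mathcal{R}$ is sequentially lower semicontinuous on $\Dad$ under weak convergence in $W^{1,r}(\Omega)^{15}$.
\end{itemize}
This covers the functionals $\mathcal{R}(p)=\int_\Omega D(p;p^*)\,dx+\int_\Omega E(\nabla p)\,dx$ of \cite{RBE}, where $p^*$ is a prior value and $E$ is convex. Indeed, (R1) and the weak lower semicontinuity of the first integral are assumed there. The second integral is strongly lower semicontinuous by Fatou's lemma, applied after subtracting an affine minorant of $E$. Being convex, it is also weakly lower semicontinuous.

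\subsection{Existence of Minimizers}

We can now prove the main theorem, \cite[Theorem 3.3]{RBE}:

\begin{thm}\label{thm:main}
Assume \eqref{eq:K}, \eqref{eq:f}, {\rm(R1)} and {\rm(R2)}, and let $\alpha>0$. If $\mathcal{J}$ is finite at some point of $\Dad$, then it attains its minimum on $\Dad$.
\end{thm}

\begin{proof}
Let $p^m\in\Dad$ be a minimizing sequence with $\sup_m\mathcal{J}(p^m)<\infty$. By \eqref{eq:lower} the values $\mathcal{R}(p^m)$ are bounded above, so $(p^m)$ is bounded in $W^{1,r}(\Omega)^{15}$ by (R1). This space is reflexive, and it embeds compactly into $L^2(\Omega)^{15}$ because $r>6/5$. Along a subsequence, $p^m$ therefore converges to some $\hat p$ weakly in $W^{1,r}$, strongly in $L^2$, and almost everywhere. The pointwise constraints are preserved, so $\hat p\in\Dad$.

By Proposition \ref{prop:cont} and \eqref{eq:K}, $KG(p^m)\to KG(\hat p)$ in $L^2(Q)$, and hence almost everywhere along a further subsequence. Fatou's lemma, with the integrable lower bound \eqref{eq:lower}, gives
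\[
\int_Q\ell(KG(\hat p),f)\,dy\,dt\le\liminf_{m\to\infty}\int_Q\ell(KG(p^m),f)\,dy\,dt .
\]
Together with (R2) this yields $\mathcal{J}(\hat p)\le\liminf_m\mathcal{J}(p^m)=\inf_{\Dad}\mathcal{J}$.
\end{proof}

The splitting method of \cite{RBE} also requires the solution of a weighted least-squares problem. The same proof gives its solvability, which is \cite[Theorem 3.4]{RBE}:

\begin{thm}\label{thm:ls}
Assume {\rm(R1)} and {\rm(R2)}. Let $\alpha>0$, $v\in L^2((0,T)\times\Omega)$ and $0\le\omega\in L^\infty((0,T)\times\Omega)$. Then the functional
\[
p\mapsto\int_0^T\!\!\int_\Omega\omega\,(G(p)-v)^2\,dx\,dt+\alpha\mathcal{R}(p)
\]
attains its minimum on $\Dad$.
\end{thm}

\begin{proof}
If the functional is identically $+\infty$, every point of $\Dad$ is a minimizer. Otherwise take $\Sigma=\Omega$ and $K=I$ in the preceding proof, and replace $\ell$ by $\omega(z-v)^2$, which is nonnegative and continuous in $z$.
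\end{proof}

\begin{rem}\label{rem:data}
No class of data is specified in \cite{RBE}. Condition \eqref{eq:f} makes explicit what is needed for \eqref{eq:J} to be meaningful for all admissible $K$. To see this, let $\Sigma$ have finite measure, and let $0\le f\in L^1(\Sigma)$ be independent of $t$ with $f\log^+f\notin L^1(\Sigma)$. The operator $Ku=\sqrt{1+f}\int_\Omega u\,dx$ is compact and satisfies \eqref{eq:K}. If $j=0$, $V_i^{out}=0$ and $C^0\neq0$, testing \eqref{eq:weak} with $(1,1,1)$ gives $\int_\Omega G(p)\,dx=e^{-k_0t}\int_\Omega C^0\,dx$, and the data term equals $-\infty$ for every $p$.

If the data term is instead normalized as a Kullback--Leibler divergence, its integrand $\ell(z,f)-\ell(f,f)$ is nonnegative. Theorem \ref{thm:main} and its proof then hold for every measurable $f:Q\to[0,\infty)$, without any integrability condition.
\end{rem}

\section{Conclusion}

We have derived the existence theorems of \cite{RBE} from the one-sided estimate \eqref{eq:key}, keeping exchange rates in $L^2(\Omega)$, time-dependent boundary coefficients of either sign, and the full range $r>6/5$. Compactness is applied to the sequence of parameters and never to the sequence of concentrations, whose time derivatives need not be estimated. The activities converge in $C([0,T];L^2(\Omega))$, which is stronger than the convergence in $L^2(0,T;L^2(\Omega))$ obtained in \cite[Lemma 3.1]{RBE}. The argument does not address the identifiability of the parameters, a question raised in \cite{RBE}.

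\begin{thebibliography}{99}

\bibitem{ADO} W. Arendt, D. Dier, and E. M. Ouhabaz. Invariance of convex sets for non-autonomous evolution equations governed by forms. \emph{J. London Math. Soc.}, 89:903--916, 2014. Numbering as in arXiv:1303.1167.

\bibitem{BK} H. T. Banks and K. Kunisch. \emph{Estimation Techniques for Distributed Parameter Systems}. Birkh\"auser, 1989.

\bibitem{DL} R. Dautray and J.-L. Lions. \emph{Mathematical Analysis and Numerical Methods for Science and Technology, Vol.~5: Evolution Problems I}. Springer, 1992.

\bibitem{EL} O. El-Mennaoui and H. Laasri. Stability for evolution equations governed by a non-autonomous form. arXiv:1706.06895, 2017.

\bibitem{Gutman} S. Gutman. Identification of discontinuous parameters in flow equations. \emph{SIAM J. Control Optim.}, 28:1049--1060, 1990.

\bibitem{KZ} Y. L. Keung and J. Zou. Numerical identifications of parameters in parabolic systems. \emph{Inverse Problems}, 14:83--100, 1998.

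\bibitem{Necas} J. Ne\v{c}as. \emph{Les m\'ethodes directes en th\'eorie des \'equations elliptiques}. Masson, 1967.

\bibitem{Reips} L. Reips. \emph{Parameter Identification in Medical Imaging}. PhD thesis, WWU M\"unster, 2013.

\bibitem{RBE} L. Reips, M. Burger, and R. Engbers. Towards dynamic PET reconstruction under flow conditions: Parameter identification in a PDE model. \emph{J. Inverse Ill-Posed Probl.}, 26(2):185--200, 2018. arXiv:1411.5143.

\bibitem{RA} E. Resmerita and R. S. Anderssen. Joint additive Kullback--Leibler residual minimization and regularization for linear inverse problems. \emph{Math. Methods Appl. Sci.}, 30:1527--1544, 2007.

\bibitem{Wachsmuth} D. Wachsmuth. The regularity of the positive part of functions in $L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*)$ with applications to parabolic equations. \emph{Comment. Math. Univ. Carolin.}, 57(3):327--332, 2016.

\bibitem{Waurick} M. Waurick. On the continuous dependence on the coefficients of evolutionary equations. arXiv:1606.07731, 2016.

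\end{thebibliography}

\end{document}
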